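# From One Feedback Canonical Form to Another: Feedback Simulation of DAE Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static feedback $u=Fx+Gw$ with a non-square $G$ changes the feedback canonical form **FBCF** of a differential-algebraic control system (DACS). We determine all forms that can be reached in this way. For two real linear time-invariant DACSs with the same numbers of equations and states, we give necessary and sufficient inequalities between their **FBCF** invariants for the second to be equivalent to a closed loop of the first. The systems need not be square, regular or controllable. First, we attach to a DACS a weighted pencil, which records by parity whether a chain is driven by a control or by a free variable. Then we translate the problem into the existence of an exact sequence and prove a weighted version of Rosenbrock's theorem. Finally, we give an algorithm that constructs the feedback, and an example showing that the two usual matrix pencil completion tests do not decide the problem.

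## 1. Introduction

Let $E,H\in\mathbb R^{l\times n}$ and $L\in\mathbb R^{l\times m}$, and consider the differential-algebraic control system (DACS)
$$\Delta:\quad E\dot x=Hx+Lu, \tag{1}$$
written $\Delta_{l,n,m}=(E,H,L)$. A feedback $u=Fx+Gw$ turns it into $(E,H+LF,LG)$. If $G$ is invertible, the feedback canonical form **FBCF** of [1] is unchanged. If $G$ has fewer columns than rows, some inputs are spent on modifying the system and the **FBCF** changes. The *feedback simulation problem* asks which forms can be reached.

For controllable systems with $E=I$, the answer is Rosenbrock's theorem [2] when no input remains, and Heymann's theorem [3] when the closed loop is again controllable. Zaballa [4] removed controllability from Rosenbrock's theorem. Extensions of that theorem to singular $E$ were given in [5], [6], and Dodig and Stošić [7] solved the assignment problem for the Kronecker invariants of $sE-(H+LF)$. That is again the case in which no input remains. The links with matrix pencil completion are discussed in [8], [9], and completion of a pencil by rows or by columns is settled, see [10]. This covers feedback simulation for invertible $E$. To our knowledge, the problem has remained unsolved for arbitrary $E$ when the closed loop keeps some inputs.

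The source of the difficulty can be seen in the work of Chen and Respondek [11]. They identify a DACS with an ordinary control system having two kinds of inputs, the controls $u$ and the driving variables $v$. Accordingly, the controllable chains and the prime chains of the **FBCF** each come in two kinds. The pencil $[sE-H,\,-L]$ does not distinguish the two kinds, but a feedback can act only through $u$.

In this paper we solve the problem for arbitrary real DACSs of the form (1), see Theorem 4.1. We homogenize (1) with two variables of weights $1$ and $2$. Then $u$-chains have odd degrees and $v$-chains have even degrees, and both kinds can be treated together.

Several ingredients have predecessors. The use of vector bundles for controllability indices goes back to Martin and Hermann [12], and pencil completion is read in terms of subrepresentations in [13]. Weighted projective lines are due to Geigle and Lenzing [14]. The contribution of the finite eigenvalues to our conditions, and the role of the number $d$ below, follow the pattern of [10].

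Section 2 introduces the weighted pencil, and Section 3 states three auxiliary results. Section 4 contains the main theorem and an algorithm, and Section 5 an example. The proofs are collected in Section 6 and conclusions are in Section 7. The facts on sheaves that we use are recalled in the Appendix. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\#a$, $\lvert a\rvert$ | length and sum of a finite list $a$; operations on lists are entrywise |
| $x^+$ | $\max(x,0)$ |
| $p(j)$ | $\lfloor j/2\rfloor+1$ for $j\ge0$, and $0$ for $j<0$ |
| $a\prec b$ | $\#a=\#b$, $\lvert a\rvert=\lvert b\rvert$, and for each $j$ the sum of the $j$ largest entries of $a$ is at most that of $b$ |
| $a\preceq b$ | $\lfloor a/2\rfloor\prec\lfloor b/2\rfloor$ and $\lceil a/2\rceil\prec\lceil b/2\rceil$ |
| almost every | outside a Lebesgue null subset of a real vector space |

By the Hardy–Littlewood–Pólya criterion for majorization, applied to even and odd $k$ separately,
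$$a\preceq b\iff \sum_ip(a_i+k)\le\sum_ip(b_i+k)\ \text{ for all }k\in\mathbb Z,\text{ with equality for large }k. \tag{2}$$

## 2. The weighted pencil of a linear DACS

**Definition 2.1.** Two DACSs are *ex-fb-equivalent* if one is $(E,H,L)$ and the other is $(QEP^{-1},Q(H+LF)P^{-1},QLG)$ with $Q,P,G$ invertible. We say that $\Delta_{l,n,m}$ *simulates* $\Delta'_{l,n,m'}$ if $(E,H+LF,LG)$ is ex-fb-equivalent to $\Delta'$ for some $F\in\mathbb R^{m\times n}$ and some $G\in\mathbb R^{m\times m'}$ of full column rank.

The rank assumption is harmless, since a kernel of $G$ only adds inputs that do not act.

By [1] (see also [11, Theorem 4.4]), every DACS is ex-fb-equivalent to a direct sum of the following blocks, its **FBCF**. The last column defines the invariants that we use.

| Block | Index | Invariant |
|---|---|---|
| $\dot x_1=x_2,\dots,\dot x_\epsilon=u$ | $\epsilon\ge0$ | entry $2\epsilon+1$ of $\kappa$ |
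| $\dot x_1=x_2,\dots,\dot x_{\bar\epsilon-1}=x_{\bar\epsilon}$ | $\bar\epsilon\ge1$ | entry $2\bar\epsilon$ of $\kappa$ |
| $\dot x=A_0x$ | | invariant polynomials $\psi_i$ of $A_0$ |
| $0=x_1,\ \dot x_1=x_2,\dots,\dot x_{\sigma-1}=u$ | $\sigma\ge1$ | entry $2\sigma-1$ of $\nu$ |
| $0=x_1,\ \dot x_1=x_2,\dots,\dot x_{\bar\sigma-1}=x_{\bar\sigma}$ | $\bar\sigma\ge1$ | entry $2\bar\sigma$ of $\nu$ |
| $0=x_1,\ \dot x_1=x_2,\dots,\dot x_{\eta-1}=0$ | $\eta\ge1$ | entry $2\eta-2$ of $\rho$ |

Here $\epsilon=0$ stands for an input that does not act, $\sigma=1$ for the equation $0=u$, and $\eta=1$ for the equation $0=0$. We order the $\psi_i$ so that $\psi_{i+1}\mid\psi_i$, and put $\psi_i=1$ for large $i$. Counting rows and columns gives
$$l-\operatorname{rank}E=\#\nu+\#\rho,\qquad n+m-l=\#\kappa-\#\rho. \tag{3}$$
Primes will always refer to $\Delta'$.

Let $R=\mathbb R[t,s]$ with $\deg t=1$ and $\deg s=2$, so that $\dim R_j=p(j)$. The *weighted pencil* of $\Delta$ is
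$$D=[\,sE-t^2H,\ -tL\,]:\quad \mathcal F=\mathcal O(-2)^n\oplus\mathcal O(-1)^m\longrightarrow\mathcal O^l ,$$
regarded as a map of sheaves (see the Appendix). Put $\mathcal K=\ker D$ and $\mathcal C=\operatorname{coker}D$.

**Proposition 2.2.** We have $\mathcal K\cong\mathcal O(-\kappa)$ and $\mathcal C\cong\mathcal T\oplus\mathcal O(\rho)$, where
$$\mathcal T=\bigoplus_i\mathcal O/t^{\nu_i}\ \oplus\ \bigoplus_i\mathcal O/\big(t^{2\deg\psi_i}\psi_i(s/t^2)\big).$$
Hence two DACSs with isomorphic $\mathcal K$ and isomorphic $\mathcal C$ are ex-fb-equivalent.

**Theorem 2.3.** Let $\mu=m-m'\ge0$. Then $\Delta_{l,n,m}$ simulates $\Delta'_{l,n,m'}$ if and only if there is an exact sequence
$$0\to\mathcal K'\xrightarrow{\ \varphi\ }\mathcal K\to\mathcal O(-1)^\mu\to\mathcal C'\xrightarrow{\ \xi\ }\mathcal C\to0. \tag{4}$$
In that case $(\varphi,\xi)$ can be chosen outside any prescribed null set.

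Both results are proved in Section 6.1.

**Remark 2.4.** If $(A,B^u,B^v,C,D^u)$ is an explicitation of $\Delta$ in the sense of [11], then $(A+B^uF,B^uG,B^v,C+D^uF,D^uG)$ is an explicitation of the closed loop. By [11, Theorem 2.9], our problem is therefore also that of finding all extended Morse canonical forms reachable from an explicitation by feedback through $u$.

## 3. Generic maps and a weighted Rosenbrock theorem

By Theorem 2.3, the outer maps of (4) may be taken generic. We describe generic maps first between bundles and then between torsion sheaves.

For finite lists $a,b$ of integers, define
$$\Gamma_{a,b}(k)=\max_\theta\Big[\sum_ip\big(a_i+\theta(a_i)\big)-\sum_jp\big(b_j+\theta(b_j)\big)\Big], \tag{5}$$
where $\theta$ runs over the nondecreasing functions $\mathbb Z\to\mathbb Z$ with $\theta\le k$. We call these functions *staircases*.

**Proposition 3.1.** Let $a,b$ be lists of nonnegative integers.

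(i) For almost every $\phi:\mathcal O(a)\to\mathcal O(b)$, we have $h^0((\ker\phi)(k))=\Gamma_{a,b}(k)$ for all $k$.

(ii) Let $c$ be a list of nonnegative integers with $\chi_{\mathcal O(c)}=\chi_{\mathcal O(a)}-\chi_{\mathcal O(b)}$. Suppose that $\Gamma_{a,b}(k)\le\sum_ip(c_i+k)$ for $-|a|\le k\le|b|+1$. Then almost every $\phi$ is surjective and has kernel $\mathcal O(\tilde c)$ with $\tilde c\preceq c$.

The proof, in Section 6.2, also gives a recursion for $\Gamma_{a,b}$. Start with $r=0$ and scan the entries of $a$ and $b$ in increasing order, taking those of $a$ first in case of a tie. Apply
$$r(k)\leftarrow r(k)+p(a_i+k)\ \text{ at }a_i,\qquad r(k)\leftarrow\max_{k'\le k}\big[r(k')-p(b_j+k')\big]\ \text{ at }b_j. \tag{6}$$
The final function $r$ is $\Gamma_{a,b}$.

Next let $c_{ih}$ be the least even integer that is at least $(\nu_i-\nu'_h)^+$. For $j\ge0$ we define two minimal costs.

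- To define $\delta^\infty(j)$, discard at most $j$ entries of $\nu$ and pair some of the others with distinct entries of $\nu'$. A pair $(\nu_i,\nu'_h)$ costs $c_{ih}$, and a retained unpaired $\nu_i$ costs $\nu_i$. Take the least total cost.
- To define $\gamma^\infty(j)$, discard at most $j$ entries of $\nu'$ and pair some of the others with distinct entries of $\nu$. A pair $(\nu_i,\nu'_h)$ costs $c_{ih}+\nu'_h-\nu_i$, and a retained unpaired $\nu'_h$ costs $\nu'_h$. Take the least total cost.

Define sequences $\gamma=(\gamma_1,\gamma_2,\dots)$ and $\delta=(\delta_1,\delta_2,\dots)$ by
$$\begin{aligned}\sum_{i>j}\gamma_i&=\gamma^\infty(j)+2\sum_{i\ge1}\deg\frac{\psi'_{i+j}}{\gcd(\psi'_{i+j},\psi_i)},\\ \sum_{i>j}\delta_i&=\delta^\infty(j)+2\sum_{i\ge1}\deg\frac{\psi_{i+j}}{\gcd(\psi_{i+j},\psi'_i)}.\end{aligned} \tag{7}$$

**Proposition 3.2.** For almost every $\tau:\mathcal T'\to\mathcal T$, the sheaves $\mathcal S=\ker\tau$ and $\mathcal U=\operatorname{coker}\tau$ have the following properties.

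(i) The invariant factors of $\mathcal S$ have degrees $\gamma_1,\gamma_2,\dots$, and those of $\mathcal U$ have degrees $\delta_1,\delta_2,\dots$.

(ii) The inequalities
$$\#\{i:\nu'_i\le k\}\le\#\{i:\nu_i\le k\},\qquad \#\{i:\nu_i\le k,\ \nu_i\text{ even}\}\le\#\{i:\nu'_i\le k,\ \nu'_i\text{ even}\} \tag{8}$$
hold for all $k$ if and only if, at $\infty$, $\mathcal S$ is generated in odd degree and all nonzero exponents of $\mathcal U$ are odd. In that case $\mathcal U$ has exactly $\#\nu-\#\nu'$ nonzero exponents at $\infty$.

The proof is in Section 6.3. The next theorem governs the middle of (4). Given a number $d$ and a list $c$, we write $c^\sharp=(c_1+2d,c_2,c_3,\dots)$.

**Theorem 3.3 (weighted Rosenbrock theorem).** Let $\mathcal Z=\bigoplus_{i=1}^r\mathcal O/f_i$, where the $f_i$ are nonzero forms with $f_{i+1}\mid f_i$ and $\deg f_i=c_i$. Let $a_1\ge\dots\ge a_r$ and $d\ge0$ be integers, with $d=0$ if $r=0$. The following are equivalent.

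(i) $a\preceq c^\sharp$.

(ii) There is an exact sequence $0\to\mathcal O(-a)\to\mathcal W\to\mathcal Z\to0$, where $\mathcal W$ is an even bundle with nonpositive degrees and $\deg\mathcal W=-2d$.

(iii) For every even bundle $\mathcal B$ with nonnegative degrees and $\deg\mathcal B=2d$, there is an exact sequence
$$0\to\mathcal O(-a)\to\mathcal O^{\,r+\operatorname{rank}\mathcal B}\to\mathcal Z\oplus\mathcal B\to0.$$

The proof is in Section 6.4.

## 4. From one feedback canonical form to another

For two DACSs $\Delta_{l,n,m}$ and $\Delta'_{l,n,m'}$, take $\gamma,\delta$ from (7) and put
$$\alpha=\#\kappa-\#\kappa',\qquad\beta=\#\rho'-\#\rho,\qquad 2d=|\rho'|-|\rho|-|\delta|+\beta. \tag{9}$$
By (3), $\alpha+\beta=m-m'$.

**Theorem 4.1 (feedback simulation of DACSs).** A real DACS $\Delta_{l,n,m}$ simulates a real DACS $\Delta'_{l,n,m'}$ if and only if the following conditions hold.

- **(C1)** $\operatorname{rank}E=\operatorname{rank}E'$, $\alpha\ge0$ and $\beta\ge0$.
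- **(C2)** The inequalities (8) hold for all $k$.
- **(C3)** $\gamma_i=0$ for $i>\alpha$, and $\delta_i=0$ for $i>\beta$. Moreover $d\ge0$, with $d=0$ if $\alpha\beta=0$.
- **(C4)** $\Gamma_{\kappa,\kappa'}(k)\le\sum_{i=1}^{\alpha}p(\gamma^\sharp_i+1+k)$ for $|k|\le2n+m+1$.
- **(C5)** $\Gamma_{\rho',\rho}(k)\le\sum_{i=1}^{\beta}p(\delta^\sharp_i-1+k)$ for $|k|\le2n+m+1$.

The proof is in Section 6.5.

**Remark 4.2.** (i) Let $E=E'=I$, let $\Delta$ be controllable with indices $\epsilon$, and let $m'=0$. Then $\alpha=m$, $\beta=d=0$ and $\gamma_i=2\deg\psi'_i$. The conditions say that $\psi'_{m+1}=1$ and $\epsilon\prec(\deg\psi'_1,\dots,\deg\psi'_m)$, which is Rosenbrock's theorem.

(ii) A dynamic state feedback of order $r$ is a static feedback for $\Delta$ with $r$ integrators appended. It is covered by adding $r$ entries equal to $3$ to $\kappa$.

**Algorithm 4.3 (deciding simulation and constructing the feedback).**

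*Step 1.* Compute the **FBCF**s of $\Delta$ and $\Delta'$, for instance by the algorithm of [11].

*Step 2.* Compute $\gamma,\delta$ by (7), compute the two functions $\Gamma$ by (6), and test (C1)–(C5).

*Step 3.* If the conditions hold, solve the linear equations
$$QE'=EP,\qquad QH'=HP+LF,\qquad QL'=LG \tag{10}$$
for $(Q,P,F,G)$.

*Result.* For almost every solution, $Q$ and $P$ are invertible and $G$ has full column rank. The feedback $u=FP^{-1}x+Gw$ then gives a closed loop equivalent to $\Delta'$.

Apart from the greatest common divisors in (7), Step 2 consists of minimum-cost matchings and the recursion (6). It thus takes a number of integer operations polynomial in $l+n+m$.

## 5. Example

Consider the DACS with $l=n=11$ and $m=4$:
$$\begin{gathered}\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u_1,\qquad\dot x_5=u_2,\\ \dot z_1=z_2,\quad\dot z_2=z_3,\qquad\dot z_4=z_5,\quad\dot z_5=z_6,\qquad0=u_3,\qquad0=u_4.\end{gathered}$$
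It has $\kappa=(9,6,6,3)$ and $\nu=(1,1)$. Let $\Delta'$ consist of a chain of three integrators driven by $w$, two scalar constraints of the form $0=x$, and an autonomous part of order $6$. Then $\kappa'=(7)$ and $\nu'=(2,2)$. We ask which degrees $n_i=\deg\psi'_i$ are possible.

Here $\alpha=3$, $\beta=d=0$ and $\delta=0$, and (C1), (C2), (C5) hold. Condition (C3) says that $n_4=0$, and then $\gamma=(2n_1+1,\,2n_2+1,\,2n_3)$. The recursion (6) gives
$$\Gamma_{\kappa,\kappa'}(k)=p(9+k)+p(6+k)+p(2+k).$$
So (C4) amounts to $(9,6,2)\preceq(2n_1+2,\,2n_2+2,\,2n_3+1)$, that is, to $(4,2,0)\prec(n_1,n_2,n_3)$. The possible degrees are exactly
$$(4,2,0),\qquad(5,1,0),\qquad(6,0,0).$$
The first case is realized by $u_2=w$, $u_3=z_3-x_5$, a pole-placing feedback $u_1$ for $(x_1,\dots,x_4)$, and $u_4=z_6-k_1z_4-k_2z_5$.

The degrees $(4,1,1)$ are impossible. For $k=-5$, the staircase with $\theta(9)=-5$ and $\theta=-6$ below $9$ gives $p(4)+2p(0)-p(1)=4$ in (5), while the right side of (C4) is $3$. Yet this target passes both pencil completion tests that simulation implies.

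*The column test* asks that $[sE'-H',-L']$ can be completed by columns to a pencil strictly equivalent to $[sE-H,-L]$. In both pencils, the two algebraic equations form a constant $2\times2$ block. The rest of the second pencil is that of an ordinary system with controllability indices $(4,2,2,1)$. For that system $\kappa=(9,5,5,3)$, $\Gamma_{\kappa,\kappa'}(k)=p(9+k)+2p(3+k)$ and $\gamma=(8,2,2)$. So Theorem 4.1 provides the completion.

*The row test* concerns the pencils $N(sE-H)$, where $N$ is a maximal left annihilator of $L$. It asks that this pencil for $\Delta$ can be completed by rows to one strictly equivalent to that for $\Delta'$. For $\Delta$ it has singular blocks with $4,3,3,1$ columns. For $\Delta'$ it has one such block with $3$ columns, and a regular part whose homogeneous invariant factors have ordinary degrees $(5,2,1)$. Since $(4,3,1)\prec(5,2,1)$, Rosenbrock's theorem gives the completion after a Möbius change of $s$.

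## 6. Proofs of the results

### 6.1. Proofs of Proposition 2.2 and Theorem 2.3

*Proof of Proposition 2.2.* The maps $\mathcal F'\to\mathcal F$ are exactly the matrices
$$\mathbf P=\begin{bmatrix}P&0\\ tF&G\end{bmatrix}$$
with constant $P,F,G$, and the identity $QD'=D\mathbf P$ is the system (10). Hence ex-fb-equivalence preserves $\mathcal K$ and $\mathcal C$, and we may work block by block.

For the first two blocks, $D$ has full row rank at every $(t,s)\ne(0,0)$. It is therefore surjective, and its kernel has rank one. Counting degrees gives $\mathcal O(-2\epsilon-1)$ and $\mathcal O(-2\bar\epsilon)$.

For the last block, $D$ has full column rank at every such point, and the cokernel is $\mathcal O(2\eta-2)$.

For the fourth and fifth blocks, $D$ is square, has determinant $\pm t^{2\sigma-1}$ or $\pm t^{2\bar\sigma}$, and has corank one at $t=0$. The cokernels are $\mathcal O/t^{2\sigma-1}$ and $\mathcal O/t^{2\bar\sigma}$.

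For the third block, $D$ is invertible at $t=0$, and the Smith form of $sI-A_0$ gives the cokernel.

Thus $\mathcal K$ and $\mathcal C$ determine $\kappa,\nu,\rho,\psi$, and these determine the **FBCF**. ∎

*Proof of Theorem 2.3. Only if.* Call a solution of (10) *good* if $Q,P$ are invertible and $G$ is injective. Simulation means that a good solution exists. Being good is a Zariski-open condition on a linear space, so almost every solution is then good. This also justifies Step 3 of Algorithm 4.3.

For a good solution, $\mathbf P$ is injective with cokernel $\mathcal O(-1)^\mu$, and the snake lemma gives (4).

To obtain the last assertion, it suffices to show that the linear map from solutions of (10) to pairs $(\varphi,\xi)$ is onto. In the **FBCF** we have $D=D_c\oplus D_r$, where $D_c$ is surjective with kernel $\mathcal K$ and $D_r$ is injective with cokernel $\mathcal C$. The same holds for $D'$. Note that $\operatorname{Ext}^1(\mathcal O,\mathcal F)=0$. Hence any $\varphi$ extends to a map from the domain of $D'_c$ to that of $D_c$, which descends to the codomains. Likewise any $\xi$ lifts to a map from the codomain of $D'_r$ to that of $D_r$, which restricts to the domains. The direct sum of these maps is a solution of (10) inducing $(\varphi,\xi)$.

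*If.* Let $\mathcal A\subset\mathcal O(-1)^\mu$ be the image of $\mathcal K$ in (4), and let $\mathcal I=\operatorname{Im}D'$. We have $\operatorname{Ext}^1(\mathcal O(-1),\mathcal F')=0$, and hence $\operatorname{Ext}^1(\mathcal O(-1),\mathcal I)=0$. So the map $\mathcal O(-1)^\mu\to\mathcal C'$ lifts to a map $J=-tL'':\mathcal O(-1)^\mu\to\mathcal O^l$, with $L''$ constant.

The matrix $[D',J]$ is the weighted pencil of $\Delta''=(E',H',[L',L''])$. Its cokernel is $\mathcal C$. Its kernel is the extension of $\mathcal A$ by $\mathcal K'$ obtained by pulling back $0\to\mathcal K'\to\mathcal F'\to\mathcal I\to0$ along $-J|_{\mathcal A}$.

We may subtract from $J$ any map $J_0:\mathcal O(-1)^\mu\to\mathcal I$. This adds to the extension class the image of $J_0$ under
$$\operatorname{Hom}(\mathcal O(-1)^\mu,\mathcal I)\to\operatorname{Ext}^1(\mathcal O(-1)^\mu,\mathcal K')\to\operatorname{Ext}^1(\mathcal A,\mathcal K').$$
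The first arrow is onto because $\operatorname{Ext}^1(\mathcal O(-1),\mathcal F')=0$, and the second is onto by (A1). So we can arrange that the kernel is $\mathcal K$. By Proposition 2.2, $\Delta''$ is then ex-fb-equivalent to $\Delta$. Deleting its last $\mu$ inputs gives $\Delta'$. ∎

### 6.2. Proof of Proposition 3.1

*(i), lower bound.* For a staircase $\theta\le k$, consider the subspace
$$Z_\theta(a)=\bigoplus_it^{\,k-\theta(a_i)}R_{a_i+\theta(a_i)}\subset H^0(\mathcal O(a+k)).$$
An entry $\phi_{ji}$ can be nonzero only if $b_j\ge a_i$, and then $\theta(b_j)\ge\theta(a_i)$. So every $\phi$ maps $Z_\theta(a)$ into $Z_\theta(b)$. Comparing dimensions gives $h^0((\ker\phi)(k))\ge\Gamma_{a,b}(k)$.

*(i), one summand in the target.* We first prove a weighted form of the formula for generic binary forms [15]. If all $c_i\le b_0$, then almost every $f:\mathcal O(c)\to\mathcal O(b_0)$ satisfies, for all $k$,
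$$h^0((\ker f)(k))\le\max_{k'\le k}\Big[\sum_ip(c_i+k')-p(b_0+k')\Big]. \tag{11}$$
The right side is nonnegative. By semicontinuity of rank, it is enough to find one $f$ for each $k$.

Put $N=b_0+k$. Only indices with $c_i+k\ge0$ matter, and we may assume there is one. Label the monomial $t^{N-2e}s^e\in R_N$ by $e\in\{0,\dots,p(N)-1\}$. Take each $f_i$ to be a monomial. Then $f_iR_{c_i+k}$ is spanned by an interval of $p(c_i+k)$ consecutive labels. This interval can be placed anywhere, with one exception: if $N$ is even and $c_i+k$ is odd, it can be placed anywhere that avoids the last label.

If some index is not exceptional, place its interval at the right end and fill from the left with the others. The rank is then $\min(\sum_ip(c_i+k),\,p(N))$, which gives (11).

If all indices are exceptional, filling from the left gives rank $\min(\sum_ip(c_i+k),\,p(N)-1)$. In this case $p(c_i+k)=p(c_i+k-1)$ and $p(N)-1=p(N-1)$. So (11) follows from the term $k'=k-1$.

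*(i), induction on $\#b$.* Again it suffices to find one $\phi$ attaining the lower bound. The case of empty $b$ is clear. Let $b_0$ be a largest entry of $b$, let $\hat b$ be the rest of $b$, and let $\hat a$ consist of the entries $a_i\le b_0$. The other summands of $\mathcal O(a)$ lie in the kernel of every $\phi$.

By induction, choose $\hat\phi:\mathcal O(\hat a)\to\mathcal O(\hat b)$ whose kernel $\mathcal O(c)$ satisfies $\sum_ip(c_i+k)=\Gamma_{\hat a,\hat b}(k)$ for all $k$. All $c_i$ are at most $b_0$, so we can choose $f$ as in (11). The degrees of $\operatorname{Im}\hat\phi$ are also at most $b_0$. Hence $\operatorname{Ext}^1(\operatorname{Im}\hat\phi,\mathcal O(b_0))=0$, and $f$ extends to $\mathcal O(\hat a)$. For $\phi=(\hat\phi,f)$ we get
$$h^0((\ker\phi)(k))\le\sum_{a_i>b_0}p(a_i+k)+\max_{k'\le k}\big[\Gamma_{\hat a,\hat b}(k')-p(b_0+k')\big].$$
Take an optimal staircase for $\Gamma_{\hat a,\hat b}(k')$ and redefine it to be $k$ above $b_0$. Since $\theta(b_0)\le k'$, this shows that the right side is at most $\Gamma_{a,b}(k)$. This proves (i) and the recursion (6).

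*(ii).* Let $\phi$ satisfy (i), with kernel $\mathcal O(\tilde c)$ and cokernel $\mathcal Y$. A subsheaf of $\mathcal O(a)$ has degree at most $|a|$, as a nonzero maximal minor of the inclusion shows. Similarly $\deg\operatorname{Im}\phi\le|b|$. Hence $|\tilde c|\ge|a|-|b|$ and $|\tilde c|-\tilde c_i\le|a|$, so $\tilde c_i\ge-|b|$.

Since $\mathcal Y$ is a quotient of $\mathcal O(b)$, we have $h^1(\mathcal Y(k))=0$ for $k\ge0$. For $k\ge|b|$, additivity of $\chi$ now gives
$$\Gamma_{a,b}(k)=\sum_ip(c_i+k)+h^0(\mathcal Y(k)).$$
By hypothesis, $h^0(\mathcal Y(k))=0$ for $k=|b|$ and $k=|b|+1$. But $\mathcal O(b)$, and hence $\mathcal Y$, is a quotient of a sum of copies of $\mathcal O(-|b|)$ and $\mathcal O(-|b|-1)$. So $\mathcal Y=0$.

Thus $\Gamma_{a,b}(k)=\sum_ip(c_i+k)$ for $k\ge|b|$, while $\Gamma_{a,b}(k)=0$ for $k<-|a|$. Now (2) gives $\tilde c\preceq c$. ∎

### 6.3. Proof of Proposition 3.2

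*(i).* We work at one point, with local parameter $\pi$. Let $e_i$ and $e'_h$ be the nonzero exponents of $\mathcal T$ and $\mathcal T'$ there, in decreasing order. A map $\tau$ is represented by a matrix $(\tau_{ih})$. At a finite point, the only constraint is $\operatorname{ord}\tau_{ih}\ge(e_i-e'_h)^+$. At $\infty$ the entries must also be even in $t$, so the bound becomes $c_{ih}$. We take these matrices from a finite-dimensional space that maps onto the space of all $\tau$, and in which the coefficients of the lowest permitted powers are independent.

The cokernel is presented by $[\operatorname{diag}(\pi^{e_i}),\ \tau]$. By the Smith form, the sum of all its exponents except the $j$ largest is the least order of a minor of size $\#e-j$.

A nonzero term of such a minor discards $j$ rows. It assigns each remaining row either to its own diagonal column or to a distinct column of $\tau$. Different terms of one minor carry different monomials in the leading coefficients. So for almost every $\tau$ there is no cancellation, and the least order is the least cost of such an assignment. At $\infty$ this is $\delta^\infty(j)$.

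At a finite point the least cost is $\sum_i(e_{i+j}-e'_i)^+$, where both lists are padded with zeros. Indeed, this value is attained by discarding the $j$ largest entries and pairing the others in order. Conversely, count an unpaired entry as paired with $0$. For each $k\ge1$, at least
$$\big(\#\{i:e_i\ge k\}-j-\#\{h:e'_h\ge k\}\big)^+$$
pairs satisfy $e_i\ge k>e'_h$. Summing over $k$ gives the same value as a lower bound.

Adding over all points, with weight $2\deg\pi$ at the finite ones, gives the formula for $\delta$ in (7).

The dual of $\ker\tau$ has the same exponents as $\ker\tau$. It is the cokernel of the dual map, whose entries are $\tau_{ih}\pi^{e'_h-e_i}$. The same argument then gives the formula for $\gamma$.

*(ii).* We work at $\infty$. For a graded module $Y$, let $\operatorname{top}Y$ be the even part of $Y/tY$, and let $\operatorname{soc}Y$ be the odd part of $\ker(t:Y\to Y)$. Put $\mathcal I=\operatorname{Im}\tau$. The snake lemma for multiplication by $t$ gives exact sequences
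$$\operatorname{soc}\mathcal T'\to\operatorname{soc}\mathcal I\to\operatorname{top}\mathcal S\to\operatorname{top}\mathcal T'\to\operatorname{top}\mathcal I\to0,$$
$$0\to\operatorname{soc}\mathcal I\to\operatorname{soc}\mathcal T\to\operatorname{soc}\mathcal U\to\operatorname{top}\mathcal I\to\operatorname{top}\mathcal T\to\operatorname{top}\mathcal U\to0.$$

The module $\mathcal S$ is generated in odd degree exactly when $\operatorname{top}\mathcal S=0$. The module $\mathcal U$ is generated in even degree, so its nonzero exponents are all odd exactly when $\operatorname{soc}\mathcal U=0$. By the two sequences, both spaces vanish if and only if
$$\operatorname{top}\mathcal T'\to\operatorname{top}\mathcal T\ \text{ is injective and }\ \operatorname{soc}\mathcal T'\to\operatorname{soc}\mathcal T\ \text{ is surjective.}$$

The first map has a free entry in position $(i,h)$ if $\nu_i\le\nu'_h$, and a zero otherwise. The second involves only the even entries of $\nu$ and $\nu'$. It has a free entry if $\nu'_h\le\nu_i$, and a zero otherwise. By Hall's marriage theorem, the two maps have the required ranks for almost every $\tau$ if (8) holds, and for no $\tau$ otherwise. When they do, $\dim\operatorname{top}\mathcal U=\#\nu-\#\nu'$. ∎

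### 6.4. Proof of Theorem 3.3

*(iii) ⇒ (ii).* Take $\mathcal B=\mathcal O(2d)$ and let $\mathcal W$ be the kernel of $\mathcal O^{r+1}\to\mathcal B$.

*(ii) ⇒ (i).* Fix $1\le j\le r$. Let $\mathcal W_j$ be the saturation of $\bigoplus_{i>j}\mathcal O(-a_i)$ in $\mathcal W$. Then $\deg\mathcal W_j\le0$, so $\mathcal W/\mathcal W_j$ is an even bundle of rank $j$ and degree at least $-2d$.

The bundle $\bigoplus_{i\le j}\mathcal O(-a_i)$ embeds in $\mathcal W/\mathcal W_j$. The quotient $\mathcal Y$ is a quotient of $\mathcal Z$ and needs at most $j$ generators at each point. Hence $\mathcal Y\cong\bigoplus_{i\le j}\mathcal O/h_i$ with $h_i\mid f_i$. Computing $\chi_{\mathcal Y}(0)$ in two ways by (A4), we get
$$-d+\sum_{i\le j}\lceil a_i/2\rceil\le\chi_{\mathcal Y}(0)\le\sum_{i\le j}\lceil c_i/2\rceil.$$
The value $\chi_{\mathcal Y}(1)$ gives the same inequalities with floors. For $j=r$ they are all equalities. This is (i).

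*(i) ⇒ (iii).* We use induction on $r$. If $r=0$, then $\mathcal B$ is a sum of copies of $\mathcal O$ and there is nothing to prove. Let $r\ge1$.

*Step 1: reduction to $\mathcal B=0$.* Write $\mathcal B=\bigoplus_{i=1}^q\mathcal O(2b_i)$. Choose forms $g_i$ of degree $2b_i$ that are pairwise coprime and coprime to $tf_1$. They give an exact sequence
$$0\to\mathcal O^q\to\mathcal Z\oplus\mathcal B\to\mathcal Z^\sharp\to0,$$
where $\mathcal Z^\sharp$ is $\mathcal Z$ with $f_1$ replaced by $f_1g_1\cdots g_q$.

Suppose there is a surjection $\mathcal O^r\to\mathcal Z^\sharp$ with kernel $\mathcal O(-a)$. The fibre product of $\mathcal O^r$ and $\mathcal Z\oplus\mathcal B$ over $\mathcal Z^\sharp$ is an extension of $\mathcal O^r$ by $\mathcal O^q$, so it is $\mathcal O^{r+q}$. It maps onto $\mathcal Z\oplus\mathcal B$ with kernel $\mathcal O(-a)$. We may therefore assume that $\mathcal B=0$ and $a\preceq c$.

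*Step 2: matching the parity of $a_1$.* We construct an exact sequence
$$0\to\mathcal Z_1\to\mathcal Z\to\mathcal O/\tilde f_1\to0,\qquad\mathcal Z_1=\bigoplus_{i=2}^r\mathcal O/\tilde f_i,\qquad\tilde f_r\mid\dots\mid\tilde f_2, \tag{12}$$
such that the degrees $\tilde c_i=\deg\tilde f_i$ satisfy $\tilde c_1\equiv a_1\pmod2$ and
$$\sum_{i\le k}\lfloor a_i/2\rfloor\le\sum_{i\le k}\lfloor\tilde c_i/2\rfloor,\qquad\sum_{i\le k}\lceil a_i/2\rceil\le\sum_{i\le k}\lceil\tilde c_i/2\rceil \tag{13}$$
for all $k$, with equality for $k=r$.

If $c_1\equiv a_1$, take $\tilde f_i=f_i$. Otherwise, note that $a\preceq c$ forces $a$ and $c$ to have equally many odd entries. So there is a first index $j$ with $c_j\equiv a_1$, and $j\ge2$. Let $e_i$ be the exponent of $t$ in $f_i$. Then $e_i\equiv c_i$, so $e_{j-1}>e_j$, and $e_1-1-e_j$ is even and nonnegative. Put
$$\tilde f_1=f_1/t,\qquad\tilde f_j=tf_j,\qquad\tilde f_i=f_i\ \text{ otherwise.}$$
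The required divisibility holds because $e_{j-1}>e_j$.

Let $\Lambda$ be the local ring at $\infty$. The map
$$\Lambda/t^{e_1}\oplus\Lambda/t^{e_j}\to\Lambda/t^{e_1-1},\qquad(y,z)\mapsto y+t^{e_1-1-e_j}z,$$
is onto and preserves parity. Its kernel has length $e_j+1$ and is generated by the even element $(t^{e_1-1-e_j},-1)$. We use this map at $\infty$, and the projection onto the first summand at the finite points. This gives (12).

For $k\ge j$, the right sides of (13) are the same for $\tilde c$ as for $c$. For $k<j$, exactly one of them drops by one, and there are two cases. All sums below are over $i\le k$.

- If $a_1$ is odd, then $c_1,\dots,c_k$ are even and the floor sum drops. We have
$$\sum\lfloor a_i/2\rfloor\le\sum\lceil a_i/2\rceil-1\le\sum\lceil c_i/2\rceil-1=\sum\lfloor c_i/2\rfloor-1.$$
- If $a_1$ is even, then $c_1,\dots,c_k$ are odd and the ceiling sum drops. We have
$$\sum\lceil a_i/2\rceil\le\sum\lfloor a_i/2\rfloor+k-1\le\sum\lfloor c_i/2\rfloor+k-1=\sum\lceil c_i/2\rceil-1.$$

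So (13) holds in both cases.

*Step 3: removing one summand.* By (13), $\tilde c_1-a_1=2d_1$ with an integer $d_1\ge0$, and $d_1=0$ if $r=1$. Multiplication by $\tilde f_1$ gives
$$0\to\mathcal O(-a_1)\to\mathcal O(2d_1)\to\mathcal O/\tilde f_1\to0.$$
Pull this sequence back along (12). We obtain $0\to\mathcal O(-a_1)\to\mathcal Y\to\mathcal Z\to0$, where $\mathcal Y$ is an extension of $\mathcal O(2d_1)$ by $\mathcal Z_1$. By (A2), $\mathcal Y\cong\mathcal Z_1\oplus\mathcal O(2d_1)$.

By (13), we have $(a_2,\dots,a_r)\preceq(\tilde c_2+2d_1,\tilde c_3,\dots,\tilde c_r)$. The induction hypothesis gives a surjection $\mathcal O^r\to\mathcal Y$ with kernel $\bigoplus_{i\ge2}\mathcal O(-a_i)$. The kernel of the composite $\mathcal O^r\to\mathcal Z$ is an extension of $\mathcal O(-a_1)$ by this bundle. It splits by (A1), since $a_i\le a_1$. So the kernel is $\mathcal O(-a)$. ∎

### 6.5. Proof of Theorem 4.1

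A map $\xi:\mathcal C'\to\mathcal C$ has three components,
$$\tau:\mathcal T'\to\mathcal T,\qquad\omega:\mathcal O(\rho')\to\mathcal O(\rho),\qquad\zeta:\mathcal O(\rho')\to\mathcal T.$$
Put $\mathcal S=\ker\tau$, $\mathcal U=\operatorname{coker}\tau$ and $\mathcal B_0=\ker\omega$. Then $\zeta$ induces a map $\bar\zeta:\mathcal B_0\to\mathcal U$, whose kernel we call $\mathcal B$.

By the snake lemma, $\xi$ is onto if and only if $\omega$ and $\bar\zeta$ are onto. In that case $\ker\xi\cong\mathcal S\oplus\mathcal B$ by (A2). Also by (A2), every map $\mathcal B_0\to\mathcal U$ lifts to $\mathcal T$ and extends to $\mathcal O(\rho')$, so it arises from some $\zeta$.

We also need a consequence of Theorem 3.3. Let $\mathcal B_0=\mathcal O(b)$ be even of rank $\beta\ge1$. Let $\mathcal U=\bigoplus_{i\le\beta}\mathcal O/g_i$ have invariant factors $g_i$ of odd degrees $\delta_i$, and let $d\ge0$ be an integer. By (A3) and (A5), dualizing and twisting by $-1$ exchanges the exact sequences
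$$0\to\mathcal B\to\mathcal B_0\to\mathcal U\to0\qquad\text{and}\qquad0\to\mathcal O(-b-1)\to\mathcal B^\vee(-1)\to\mathcal U\to0.$$
The equivalence of (i) and (ii) in Theorem 3.3 therefore gives:

> $(*)$ We have $b+1\preceq(\delta_1^\sharp,\dots,\delta_\beta^\sharp)$ if and only if there is a surjection $\mathcal B_0\to\mathcal U$ with kernel $\mathcal B$ such that $\mathcal B(1)$ is even, has nonnegative degrees, and has degree $2d$.

*Only if.* By Theorem 2.3, take a sequence (4) in which $\varphi^\vee:\mathcal O(\kappa)\to\mathcal O(\kappa')$ and $\omega$ satisfy Proposition 3.1(i), and $\tau$ satisfies Proposition 3.2. Let $\mathcal A=\operatorname{coker}\varphi$. It is a bundle, since it embeds in $\mathcal O(-1)^\mu$, and we have
$$0\to\mathcal A(1)\to\mathcal O^\mu\to\mathcal S(1)\oplus\mathcal B(1)\to0. \tag{14}$$
The ranks of $\mathcal A$ and $\mathcal B$ are $\alpha$ and $\beta$. Feedback preserves $\operatorname{rank}E$, so (C1) holds.

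As a quotient of $\mathcal O^\mu$, the bundle $\mathcal B(1)$ is even with nonnegative degrees. Its degree is $|\rho'|-|\rho|-|\delta|+\beta=2d$. Hence $\mathcal W=\ker(\mathcal O^\mu\to\mathcal B(1))$ is even, has rank $\alpha$, has nonpositive degrees, and has degree $-2d$. It follows that $d\ge0$, and that $d=0$ if $\alpha\beta=0$.

Since $\mathcal S(1)=\mathcal W/\mathcal A(1)$, the sheaf $\mathcal S$ needs at most $\alpha$ generators at each point, and it is generated in odd degree at $\infty$. Similarly, $\mathcal U=\mathcal B_0/\mathcal B$ needs at most $\beta$ generators. As $\mathcal B_0$ is even and all degrees of $\mathcal B$ are odd, $\mathcal U$ has $\beta$ odd exponents at $\infty$. Proposition 3.2 now gives (C2) and completes (C3).

Write $\mathcal A(1)=\mathcal O(-a)$. Theorem 3.3 gives $a\preceq(\gamma_1^\sharp,\dots,\gamma_\alpha^\sharp)$. Since $\ker\varphi^\vee=\mathcal O(a+1)$, condition (C4) follows from Proposition 3.1(i) and (2). In the same way, $(*)$ gives (C5) when $\beta\ge1$. When $\beta=0$, both sides of (C5) vanish.

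*If.* Choose $\tau$ as in Proposition 3.2. By (C1) and (3), $\#\nu-\#\nu'=\beta$. So (C2) and (C3) give
$$\mathcal S(1)\cong\bigoplus_{i\le\alpha}\mathcal O/f_i,\qquad\mathcal U\cong\bigoplus_{i\le\beta}\mathcal O/g_i,$$
with $\deg f_i=\gamma_i$, and with $\deg g_i=\delta_i$ odd. In particular $d$ is an integer. From now on we regard $\gamma^\sharp$ and $\delta^\sharp$ as lists of lengths $\alpha$ and $\beta$.

The lists $\rho'$, $\rho$ and $\delta^\sharp-1$ have even nonnegative entries, so (9) gives
$$\chi_{\mathcal O(\delta^\sharp-1)}=\chi_{\mathcal O(\rho')}-\chi_{\mathcal O(\rho)}.$$
We also have $|\rho|,|\rho'|\le2n$. By (C5) and Proposition 3.1(ii), there is a surjection $\omega$ with kernel $\mathcal B_0=\mathcal O(b)$, where $b\preceq\delta^\sharp-1$.

By $(*)$, there is a surjection $\mathcal B_0\to\mathcal U$ with kernel $\mathcal B$ such that $\mathcal B(1)$ is even, has nonnegative degrees, and has degree $2d$. If $\beta=0$, these three sheaves are zero. We thus obtain an exact sequence
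$$0\to\mathcal S\oplus\mathcal B\to\mathcal C'\to\mathcal C\to0. \tag{15}$$

The two weighted pencils have the same $l$ and $n$. Moreover,
$$\chi_{\mathcal B}=\beta\chi_{\mathcal O(-1)}+d,\qquad\chi_{\mathcal S}=\sum_{i\le\alpha}\big(\chi_{\mathcal O(-1)}-\chi_{\mathcal O(-1-\gamma_i)}\big).$$
Additivity of $\chi$ therefore yields
$$\chi_{\mathcal K}-\chi_{\mathcal K'}=\mu\chi_{\mathcal O(-1)}-\chi_{\mathcal S}-\chi_{\mathcal B}=\chi_{\mathcal O(-1-\gamma^\sharp)}.$$
By (A5), $\chi_{\mathcal O(\gamma^\sharp+1)}=\chi_{\mathcal O(\kappa)}-\chi_{\mathcal O(\kappa')}$. We also have $|\kappa|,|\kappa'|\le2n+m$. By (C4) and Proposition 3.1(ii), there is a surjection $\mathcal O(\kappa)\to\mathcal O(\kappa')$ with kernel $\mathcal O(a+1)$, where $a\preceq\gamma^\sharp$. Its dual is
$$0\to\mathcal K'\to\mathcal K\to\mathcal A\to0,\qquad\mathcal A=\mathcal O(-a-1). \tag{16}$$

Finally, Theorem 3.3(iii), applied to $\mathcal S(1)$ and $\mathcal B(1)$, provides a sequence (14). Twisting it by $-1$ and splicing it with (15) and (16) gives (4). By Theorem 2.3, $\Delta$ simulates $\Delta'$. ∎

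## 7. Conclusion

We have described all feedback canonical forms that a static state feedback $u=Fx+Gw$ can produce from a given real linear DACS. The conditions involve only the invariants of the two forms, and when they hold the feedback is found by solving linear equations. The distinction between controls and driving variables enters through parity in the weighted pencil. The example shows that this distinction creates obstructions which the two associated pencil completion problems do not detect.

## Appendix

By a *sheaf* we mean a coherent sheaf on the weighted projective line with one point of weight $2$. Equivalently, it is a finitely generated graded $R$-module, taken modulo finite-dimensional modules. The sheaf $\mathcal O(j)$ corresponds to $R(j)$, and $\mathcal O/f$ to $R/fR$.

For a list $a$, we write $\mathcal O(a)=\bigoplus_i\mathcal O(a_i)$ and call it a *bundle*, with *degrees* $a_i$ and *degree* $|a|$. It is *even* if all $a_i$ are even. We write $h^0(\mathcal Y)=\dim\operatorname{Hom}(\mathcal O,\mathcal Y)$ and $h^1(\mathcal Y)=\dim\operatorname{Ext}^1(\mathcal O,\mathcal Y)$.

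The following facts are standard, see [14], where the field is algebraically closed. For this line they hold over any field. They follow from the Smith form over a discrete valuation ring, the freeness of graded reflexive $R$-modules, and local duality.

**(A1)** Sheaves form an abelian category in which $\operatorname{Ext}^2=0$. Thus $\operatorname{Ext}^1(\mathcal Y,\cdot)$ preserves surjections, and $\operatorname{Ext}^1(\cdot,\mathcal Y)$ turns injections into surjections. Moreover,
$$\operatorname{Hom}(\mathcal O(i),\mathcal O(j))=R_{j-i},\qquad\operatorname{Ext}^1(\mathcal O(i),\mathcal O(j))\cong R_{i-j-3}^{\,*}.$$

**(A2)** Every sheaf is the direct sum of a torsion sheaf and a bundle. The torsion part and the degrees are uniquely determined. Subsheaves of bundles are bundles. If $\mathcal Z$ is torsion and $\mathcal W$ is a bundle, then $\operatorname{Hom}(\mathcal Z,\mathcal W)=0$ and $\operatorname{Ext}^1(\mathcal W,\mathcal Z)=0$. In a short exact sequence of bundles, the middle term is even if and only if both outer terms are.

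**(A3)** The finite points are the monic irreducible polynomials $\pi\in\mathbb R[s]$, with local rings $\mathbb R[s]_{(\pi)}$ (set $t=1$). The point $\infty$ has local ring $\mathbb R[t]_{(t)}$ (set $s=1$), and modules there are graded by parity. At $\infty$, the generator of $\mathcal O(j)$ has the parity of $j$.

A torsion sheaf is a finite direct sum of local cyclic modules, whose lengths are its *exponents*. Its $i$-th *invariant factor* $f_i$ is the form whose order at each point is the $i$-th largest exponent there. If the sheaf is generated in even degree at $\infty$, it is isomorphic to $\bigoplus_i\mathcal O/f_i$. In particular $(\mathcal O/f)(2)\cong\mathcal O/f$.

**(A4)** The function $\chi_{\mathcal Y}(k)=h^0(\mathcal Y(k))-h^1(\mathcal Y(k))$ is additive on exact sequences, and $\chi_{\mathcal O(j)}(k)=\lfloor(j+k)/2\rfloor+1$. Hence, for a form $f$ of degree $c$,
$$\chi_{\mathcal O/f}(0)=\lceil c/2\rceil,\qquad\chi_{\mathcal O/f}(1)=\lfloor c/2\rfloor.$$

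**(A5)** The duality $\mathcal O(a)^\vee=\mathcal O(-a)$ preserves short exact sequences of bundles, and $\chi_{\mathcal W^\vee}(k)=-\chi_{\mathcal W}(-k-3)$. If an injection of bundles has cokernel $\bigoplus_i\mathcal O/f_i$, then its dual is an injection with cokernel $\bigoplus_i(\mathcal O/f_i)(\deg f_i)$.
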